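# Training All Weights of a ReLU Network with Noisy Data: Sobolev Stability and the Critical Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze least-squares training of one-layer ReLU networks on the sphere $S^d$ when all weights are free and no penalty is used. These networks obey no inverse inequality. Nevertheless, we show that training is stable in $H^s$ for every $s<3/2$, uniformly in the width, and that it converges in $H^s$ at the optimal rate. In particular, a network fitted to function values also learns the gradient.

For analytic targets and noise of level $\delta$, the width is shown to act as a regularization parameter exactly up to the order $\delta^{-2d/(2d+3)}$. Beyond this order the worst-case error is infinite. This determines the exact convergence rate of the method.

**Keywords:** ill-posed problems, neural networks, nonlinear approximation, regularization, Sobolev stability.

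**AMS Subject Classification:** 41A25, 41A30, 65J20, 68T07.

**Short Title:** Training All Weights with Noisy Data.

## 1 Introduction

Let a function $f$ on the unit sphere $S^d\subset\mathbf R^{d+1}$ be approximated by a network with rectified linear units (ReLU) and a linear skip term,
$$f_n(x)=v\cdot x+\sum_{j=1}^n c_j\max\{t_j\cdot x,0\}.\tag{1.1}$$
We are given data $f^\delta$ with
$$\|f-f^\delta\|\le\delta,\tag{1.2}$$
where $\|\cdot\|$ is an $L^2$-norm. All parameters $v,c_j,t_j$ are chosen to minimize the distance to the data. The result is denoted by $f_n^\delta$, or by $f_n$ if the data are exact. We ask whether it approximates the derivatives of $f$, which is an ill-posed problem.

Burger and Engl [2] proposed to treat the width $n$ as the regularization parameter. For fixed $t_j$ they identified training with least-squares collocation, and they bounded the propagated noise by means of the smallest eigenvalue of the Gram matrix. They left open the case in which the $t_j$ are trained. We solve this problem for ReLU networks and the ordinary least-squares loss.

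Their argument does not extend, because trained neurons may approach each other. Two of them can form an arbitrarily steep ramp, so an inequality $\|f_n\|_{H^1}\le C(n)\|f_n\|$ fails already for $n=2$ (cf. [10]). Any bound for derivatives has to come from the optimality of the network.

Put $m=(d+3)/2$ and let $0<s<3/2$. Our first main result (Theorem 4.3) is that
$$\|f_n\|_{H^s}\le C\|f\|_{H^s},\qquad \|f-f_n\|_{H^s}\le Cn^{-(r-s)/d}\|f\|_{H^r}\quad(s\le r\le m),\tag{1.3}$$
with $C$ independent of $n$ and $f$. The rate is optimal. So is the range of $s$, since a single neuron does not belong to $H^{3/2}$. Global optimality is not needed: it suffices that the fit cannot be improved by exchanging a bounded number of neurons and refitting the outer weights.

The second main result (Theorems 5.1 and 5.2) concerns noisy data. For a class of targets that contains every nonzero even analytic function, there are $c,C>0$ such that, for large $n$,
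$$\sup_{f^\delta}\|f-f_n^\delta\|_{H^s}\ \begin{cases}\asymp n^{-(m-s)/d}&\text{if }\delta\le c\,n^{-1-3/(2d)},\\[2pt]=\infty&\text{if }\delta\ge C\,n^{-1-3/(2d)}.\end{cases}\tag{1.4}$$
The best worst-case rate is therefore $\delta^{(d+3-2s)/(2d+3)}$, and the discrepancy principle fails. For isotropic Gaussian noise and a subclass of these targets, the better rate $\delta^{1-s/m}$ holds up to a logarithm.

In Section 2 we show that training leads to Hermite collocation. Section 3 develops a local regularity theory for trained networks. It is applied to exact data in Section 4 and to noisy data in Section 5. Section 6 carries (1.3) over to networks with biases on $\mathbf R^d$.

### 1.1 ReLU Networks on the Sphere

We fix a smooth, positive and even density $w$ on $S^d$, $d\ge1$. For positively homogeneous targets this covers, for instance, inputs drawn from any nondegenerate centred Gaussian law on $\mathbf R^{d+1}$.

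Since $\max\{z,0\}=(z+|z|)/2$, the functions (1.1) are the sums of a linear function and of
$$g(x)=\sum_{j=1}^nc_j|t_j\cdot x|.\tag{1.5}$$
Even and odd functions are orthogonal, so the linear part is found by a projection onto a fixed finite-dimensional space. We discard it and consider even data and networks (1.5). Even functions are regarded as functions on the projective space $P=S^d/\{\pm1\}$, which is also the set of parameters.

### 1.2 Earlier Work

The existence of networks with the approximation order in (1.3) is known, even for prescribed, well-distributed $t_j$ [15]; see also [1, 18]. These results do not control the derivatives of the network that training in $L^2$ selects.

Convergence in stronger norms with trained inner weights has been obtained with penalties or parameter constraints [3, 13, 14, 21]. For the unconstrained problem, Dereich, Jentzen and Kassing [7] proved the existence of minimizers for continuous targets. They describe the closure of the set of networks and show that its discontinuous elements are not optimal. We use the same closure, and one step of Lemma 3.4 is a quantitative relative of their removal of jumps. Their theorem provides no bound for derivatives.

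For $d=1$ the problem is that of linear splines with free knots (cf. [4]). We know of no earlier estimate like (1.3) for $d\ge2$. Its linear counterpart is the $H^1$-stability of the $L^2$-projection onto finite element spaces [5], which is proved under conditions on the mesh. Here the mesh is chosen by the data.

We borrow the hole-filling argument from elliptic regularity theory [9, 20] and the counting of large coefficients from nonlinear approximation [8]. The Hermite property of optimal nodes is classical in quadrature [12].

### 1.3 Notation

The norm and inner product of $L^2(P,w\,dx)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The rotation invariant norm of $H^\tau=H^\tau(P)$ is $\|\cdot\|_\tau$, and $\langle\cdot,\cdot\rangle$ is the unweighted duality. Constants implied by $\lesssim$ depend on $d$, $w$ and the orders of smoothness involved.

A *dyadic* number is an integer power of two. Sums over radii run over dyadic values. The open geodesic ball is $B(t,R)$. For dyadic $R$ we put $\chi_{t,R}=\chi_0(\operatorname{dist}(\cdot,t)/R)$, where $\chi_0$ is smooth, $0\le\chi_0\le1$, $\chi_0=1$ on $[0,1]$, and $\chi_0=0$ on $[3/2,\infty)$. These cutoffs are smooth on $P$, and $\chi_{t,2}=1$. Finally, $\pi_tv$ is $\chi_{t,1}$ times the first-order Taylor polynomial of $v$ in normal coordinates at $t$.

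We use four standard facts, for $\tau\ge0$.

**(S1)** If the supports of the $\varphi_i$ have bounded overlap, then $\|\sum\varphi_i\|_\tau^2\lesssim\sum\|\varphi_i\|_\tau^2$.

**(S2)** If $\varphi$ is supported in a ball of radius $R\lesssim1$, then $\|\varphi\|_{\tau'}\lesssim R^{\tau-\tau'}\|\varphi\|_\tau$ for $0\le\tau'\le\tau$. If also $|\nabla^k\varphi|\lesssim R^{-k}$ for all $k$, then $\|\varphi\|_\tau\lesssim R^{d/2-\tau}$.

**(S3)** Let $|\nabla^k\zeta_i|\lesssim\rho^{-k}$ for all $k$, with $\rho\le1$. If the supports of the $\zeta_i$ have bounded overlap and $Y$ is the $\rho$-neighbourhood of their union, then
$$\sum_i\|\zeta_iv\|_\tau^2\lesssim\|v\|_\tau^2+\rho^{-2\tau}\|v\|_{L^2(Y)}^2.$$

**(S4)** Since $m-d/2=3/2$, the space $H^m$ is embedded in $C^{1,1/2}$, and
$$\sum_R\Big(R^{-3/2}\sup_{B(t,R)}|v-\pi_tv|\Big)^2\lesssim\|v\|_m^2.$$

The first three follow by scaling from the Slobodeckij form of the norm. For the last inequality, split $v$ into pieces $v_\rho$ of frequency $1/\rho$. Bernstein's inequality bounds the expression in parentheses by $C\sum_\rho\min(R/\rho,\rho/R)^{1/2}\|v_\rho\|_m$, and Young's inequality applies.

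## 2 Network Training and Hermite Collocation

The integral operator belonging to (1.5) is the cosine transform
$$(T\nu)(x)=\int_P|t\cdot x|\,d\nu(t).$$
Put $A=TwT$, so that $\langle\psi,A\nu\rangle=(T\psi,T\nu)$. The kernel of $A$ is $\Phi(t,t')=(T\delta_t,T\delta_{t'})$, where $\delta_t$ is the Dirac mass at $t$.

We shall use the *affine chart* at a point $t$. After a rotation it is $y\mapsto[y,1]$, $y\in\mathbf R^d$, with $t=[0,1]$. A distribution in the chart acts on a function $v$ on $P$ through $\tilde v(y)=(1+|y|^2)^{1/2}v([y,1])$. Thus the Dirac mass at $y$ produces the neuron $|x\cdot(y,1)|$. Writing $x=(\omega,b)/\sqrt{1+b^2}$, we obtain
$$(T\sigma,T\sigma')=\int_{S^{d-1}}\int_{\mathbf R}G_\sigma G_{\sigma'}W\,db\,d\omega,\qquad G_\sigma(\omega,b)=\langle\sigma,|\omega\cdot y+b|\rangle,\tag{2.1}$$
where $W(\omega,b)=\frac12w(x)(1+b^2)^{-m}$.

**Lemma 2.1.** *The operator $T$ is an isomorphism from $H^{\tau-m}$ onto $H^\tau$ for all $\tau$. The operator $\Lambda=A^{-1}$ is bounded from $H^{\tau+2m}$ to $H^\tau$, and*
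$$\langle\Lambda v,v\rangle\asymp\|v\|_m^2,\qquad|\Lambda(t,t')|\lesssim\operatorname{dist}(t,t')^{-d-2m}\quad(t\ne t').\tag{2.2}$$
*The kernel $\Phi$ is smooth off the diagonal, and its derivatives of order $k\ge3$ are $O(\operatorname{dist}(t,t')^{3-k})$.*

*Proof.* Let $D=(-\Delta+(d-1)^2/4)^{1/2}-(d-1)/2$, which multiplies spherical harmonics of degree $j$ by $j$. The known multipliers of the cosine transform [17] give
$$T^{-1}=e^{i\pi D/2}F(D),\qquad F(j)=\text{const}\cdot\frac{\Gamma((j+d+2)/2)}{\Gamma((j-1)/2)}.$$
Here $F$ is a symbol of order $m$, and $|F(j)|\asymp(1+j)^m$ for even $j$. This proves the mapping properties and the coercivity.

On even functions, $\Lambda=F(D)\,e^{-i\pi D/2}w^{-1}e^{i\pi D/2}\,F(D)$. The middle factor is a pseudodifferential operator of order zero by Egorov's theorem, and $F(D)$ is one of order $m$ (see [19]). Hence $\Lambda$ is pseudodifferential of order $2m$, which gives the kernel bound.

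Any two points lie in a common affine chart. Put $z=y-y'$. By (2.1), the kernel of $A$ in this chart is the sum of a function that is affine in each of $y,y'$ and of
$$2\int_{S^{d-1}}|\omega\cdot z|^3\int_0^1a(1-a)\,W\big(\omega,-\omega\cdot(y'+az)\big)\,da\,d\omega.\tag{2.3}$$
A rotation of $\omega$ shows that this is $|z|^3$ times a smooth function of $(z/|z|,z,y')$. The last assertion follows. □

A *jet* at $t$ is a functional $v\mapsto cv(t)+p\cdot\nabla v(t)$. If $\mu$ is a finite sum of jets, the points of its support are its *nodes*. A node is *simple* if $p=0$ and *double* otherwise. We write $\#\mu$ for the number of nodes, double ones being counted twice, and $\#_{t,R}\mu$ for this number within $B(t,R)$.

**Lemma 2.2.** *The set $\mathcal N_n=\{T\mu:\#\mu\le n\}$ is the $L^2$-closure of the networks (1.5). Every $f\in L^2$ has a best approximation in $\mathcal N_n$.*

*Proof.* By (S4), a jet is a limit in $H^{-m}$ of combinations of two Dirac masses.

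Conversely, let $\mu_k\rightharpoonup\mu$ in $H^{-m}$ with $\#\mu_k\le n$. We may assume that the nodes converge. Then $\mu$ has finite support. It is a sum of jets, because $H^{-m}$ contains no point distribution of order two or more. If only one simple node tends to a given point, its coefficient is bounded and the limit there is a multiple of a Dirac mass. Hence $\#\mu\le n$. Thus $\mathcal N_n$ is weakly sequentially closed, and both assertions follow. □

In the next definition, $K\ge5$ is a constant depending only on $d$ and $w$. It is fixed in Lemma 3.3. Up to and including that lemma, only competitors with $\#\sigma\le5$ are used.

**Definition 2.3.** An element $g=T\mu$ of $\mathcal N_n$ is *trained* for $f$ if $\|f-g\|\le\|f-T\mu'\|$ for all competitors $\mu'$. A *competitor* has the form $\mu'=\mu''+\sigma$, where $\#\mu'\le n$, $\#\sigma\le K$, and $\mu''$ arises from $\mu$ by changing coefficients ($c$ at simple nodes, $c$ and $p$ at double nodes).

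Every best approximation is trained. For a trained network we use throughout the notation
$$f=Th,\qquad g=T\mu,\qquad\nu=h-\mu,\qquad u=A\nu,\qquad X=\operatorname{supp}\mu.$$

**Lemma 2.4.** *Both $u$ and $\nabla u$ vanish on $X$.*

*Proof.* Varying the coefficients gives $u=0$ on $X$, and $\nabla u=0$ at double nodes. By (S4) the map $t\mapsto\delta_t$ is differentiable into $H^{-m}$. Moving a simple node with coefficient $c\neq0$ therefore gives $c\nabla u(t)=0$. □

Thus the collocation conditions of [2] become Hermite conditions when the nodes are trained.

We measure distributions locally in two ways:
$$|\sigma|_{t,R}=\sup_{\|\varphi\|_m\le1}\langle\sigma,\varphi\rangle,\qquad[\sigma]_{t,R}=\sup_{R^m\|\varphi\|_{2m}\le1}\langle\sigma,\varphi\rangle,\qquad\varphi\in C_c^\infty(B(t,R)).$$
The first quantity is monotone with respect to the ball. The second plays the role of a wavelet coefficient. By (S2),
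$$[\sigma]_{t,R}\lesssim|\sigma|_{t,R},\qquad|\sigma|_{t,R}\lesssim R^{d+3/2}\|\sigma\|_{L^\infty(B(t,R))}.\tag{2.4}$$
By density, $|\sigma|_{t,R}\to0$ as $R\to0$ for every $\sigma\in H^{-m}$.

**Lemma 2.5.** *Let $\sigma\in H^{-m}$ and let $R\le1/2$ be dyadic. Then $\chi_{t,R}\sigma$ is the sum of a jet $(c,p)$ at $t$ and a remainder $\psi$, with*
$$R^{3/2}|c|+R^{1/2}|p|+\|\psi\|_{-m}\lesssim|\sigma|_{t,2R}.$$

*Proof.* Take the jet $v\mapsto\langle\sigma,\chi_{t,R}\pi_tv\rangle$. Its coefficients are bounded by (S2). By (S3) and (S4), $\|\chi_{t,R}(v-\pi_tv)\|_m\lesssim\|v\|_m$, which bounds $\psi$. □

## 3 Regularity of Trained Networks

Let $g$ be trained for $f\in L^2$. The central quantity is the largest correlation of the residual with a network of three neurons,
$$\lambda=\sup\{\langle\psi,u\rangle:\ \#\psi\le3,\ \|T\psi\|\le1\}.$$
Clearly $\lambda\le\|f-g\|\le\|f\|$. Apply the definition to jets and to the functional $v\mapsto(v-\pi_tv)(y)$. By (S4) we obtain
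$$|u(t)|+|\nabla u(t)|\lesssim\lambda,\qquad|(u-\pi_tu)(y)|\lesssim\lambda\operatorname{dist}(y,t)^{3/2}.\tag{3.1}$$
Put
$$U(t,R)=R^{-3/2}\sup_{B(t,R)}|u|,\qquad U^*(t,R)=\sum_{k\ge0}2^{-k}U(t,2^kR),$$
$$\beta(t,R)=\inf\{\|v\|_m:\ v=u\text{ on }B(t,R)\}.$$
By Lemma 2.4 and (3.1),
$$U^*(t,R)\lesssim\lambda\qquad(t\in X).\tag{3.2}$$

**Lemma 3.1.** *For all $t\in P$ and dyadic $R$,*
$$[\nu]_{t,R}\lesssim\min\{U^*(t,R),\lambda\}\qquad(R\le4),\tag{3.3}$$
$$|\nu|_{t,R}+\beta(t,R)\lesssim|h|_{t,8R}+U^*(t,R)\qquad(R\le1/8).\tag{3.4}$$

*Proof.* Write $U^*=U^*(t,R)$. Summation over dyadic annuli gives
$$R^{d+3/2}\int_P|u(y)|\,(R+\operatorname{dist}(y,t))^{-d-2m}dy\lesssim U^*.\tag{3.5}$$
If $\varphi$ is supported in $B(t,R)$ and $\|\varphi\|_m\lesssim1$, then $\|\varphi\|_{L^1}\lesssim R^{d+3/2}$. Since $\nu=\Lambda u$, (2.2) and (3.5) give
$$\langle\nu,\varphi\rangle=\langle\Lambda(\chi_{t,2R}u),\varphi\rangle+O(U^*).\tag{3.6}$$
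If $R^m\|\varphi\|_{2m}\le1$, the first term is $O(R^{-m}\|\chi_{t,2R}u\|_0)=O(U^*)$. The same argument applies to $u-\pi_tu$ in place of $u$. Together with (3.1) and $|\Lambda\pi_tu|\lesssim\lambda$, this proves (3.3).

For (3.4), let $R\le a<a'\le2R$ and let $M$ be a large integer. Put $\rho=(a'-a)/(10M)$ and $a_i=a+(10i-5)\rho$ for $1\le i\le M$. Choose radial cutoffs about $t$, with $k$-th derivatives $O(\rho^{-k})$, as follows:

- $\chi_i$ equals one up to distance $a_i$ and vanishes beyond $a_i+\rho$;
- $\zeta_i$ equals one for distances in $[a_i-\rho,a_i+2\rho]$ and vanishes outside $[a_i-2\rho,a_i+3\rho]$.

Apply (S3) to an extension of $u$ from $B(t,a')$. For some $i$ we get
$$\|\zeta_iu\|_m^2\lesssim M^{-1}\beta(t,a')^2+(R/\rho)^{2m}U^{*2}.$$
We drop the index. Lemma 2.4 gives $\langle\mu,\chi u\rangle=0$, and hence
$$\langle\Lambda(\chi u),\chi u\rangle=\langle h,\chi u\rangle-\langle\Lambda((1-\chi)u),\chi u\rangle.$$
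Insert $1=\zeta+(1-\zeta)$ in both arguments of the last term. The term containing $\zeta$ twice is $O(\|\zeta u\|_m^2+(R/\rho)^{2m}U^{*2})$ by (S3). In the other three terms the supports are at distance at least $\rho$. By (2.2) and (3.5) they are $O((R/\rho)^{d+2m}U^{*2})$. Coercivity now yields
$$\beta(t,a)^2\le\|\chi u\|_m^2\le\frac CM\beta(t,a')^2+C|h|_{t,2R}^2+C\Big(\frac{MR}{a'-a}\Big)^{d+2m}U^{*2},$$
with $C$ independent of $M$. Fix $M\ge2C$. The standard iteration over radii [9, Lemma 6.1] absorbs the first term and gives
$$\beta(t,R)\lesssim|h|_{t,2R}+U^*.$$
This argument is valid for $R\le1/2$. Finally, (3.6) and (S3) give $|\nu|_{t,R}\lesssim\beta(t,4R)+U^*$, and (3.4) follows. □

So far we have used only first-order optimality. We now exchange neurons.

**Lemma 3.2.** *Let $\psi$ be a sum of jets at points of $X$. If $\mu-\psi+a\psi_+$ is a competitor for every $a\in\mathbf R$, then*
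$$|\langle\psi_+,u\rangle|\le2\|T\psi\|\,\|T\psi_+\|.$$
*In particular, either $\lambda=0$ and $g=f$, or $\#\mu=n$.*

*Proof.* Since $\langle\psi,u\rangle=0$, comparison gives $2a\langle\psi_+,u\rangle\le(\|T\psi\|+|a|\,\|T\psi_+\|)^2$. Optimize over $a$. If $\#\mu<n$, take $\psi=0$ and $\psi_+=\delta_y$ to obtain $u=0$. □

The next lemma says that neurons crowd only where the data call for them.

**Lemma 3.3.** *There are constants $K\ge5$ and $c_0>0$ such that, for all $t\in P$ and dyadic $R\le1/8$,*
$$\#_{t,R}\mu>K\quad\Longrightarrow\quad|h|_{t,9R}\ge c_0\lambda.$$

*Proof.* Let $\theta=2^{-J}$, where $J$ will be fixed below. If $K$ is a sufficiently large multiple of $\theta^{-d}$, there is a node $t'\in B(t,R)$ with $\#_{t',\theta R}\mu\ge5$.

Let $\psi$ be the remainder of $\chi_{t',\theta R}\mu$ in Lemma 2.5. Then $\mu-\psi$ is $(1-\chi_{t',\theta R})\mu$ plus one jet, so $\#(\mu-\psi)\le n-3$. Lemma 3.2 gives
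$$\lambda\le2\|T\psi\|\lesssim|\mu|_{t',2\theta R}.\tag{3.7}$$
Since $\pi_{t'}u=0$, (S4) shows that $\sum_{\rho\le R}U(t',\rho)^2\lesssim\beta(t',R)^2$. By Young's inequality, (3.2) and (3.4),
$$\sum_{\rho\le R}U^*(t',\rho)^2\lesssim|h|_{t',8R}^2+\lambda^2.$$
Choose the smallest of the $J$ terms with $2\theta R\le\rho\le R$, and apply (3.4) at that radius. With (3.7) we obtain
$$\lambda\lesssim|h|_{t',\rho}+|\nu|_{t',\rho}\lesssim|h|_{t',8R}+J^{-1/2}\lambda.$$
The constants do not depend on $J$, so a large $J$ proves the assertion. □

It remains to treat small groups of neurons, which could form steep ramps. For a fixed node $t$ put
$$Y_\rho=\{\rho/2\le\operatorname{dist}(\cdot,t)\le3\rho/2\},$$
$$\gamma(\rho)=\rho^{-3/2}\sup\{\langle\nu,\varphi\rangle:\ \varphi\in C^\infty,\ \operatorname{supp}\varphi\subset Y_\rho,\ \rho^m\|\varphi\|_{2m}\le1\}.$$

**Lemma 3.4.** *There is a dyadic constant $R_*\le2^{-10}$ with the following property. Let $t\in X$ and let $R\le R_*$ be dyadic. Suppose that $\#_{t,R}\mu\le K$ and that no node has distance from $t$ in $[R,48R]$. Let $\sigma$ be the part of $\mu$ in $B(t,R)$, and let $c=\langle\sigma,1\rangle$ be its mass in the affine chart at $t$. Then*
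$$|\mu|_{t,R}\lesssim\varepsilon:=|h|_{t,64R}+R^{3/2}\Big(|c|+\sum_{64R\le\rho\le2}\gamma(\rho)\Big).$$

*Proof.* We work in the affine chart, where $\sigma$ is supported in $|y|\le2R$.

*Step 1: the local energy.* Let $\sigma'$ be a sum of jets in $|y|\le4R$, with moments $c'=\langle\sigma',1\rangle$ and $p'=\langle\sigma',y\rangle$. Denote by $\sigma_0'$ the jet $(c',p')$ at the origin. Then $G_{\sigma_0'}=\operatorname{sign}(b)(c'b+p'\cdot\omega)$, and $G_{\sigma'}$ agrees with this function outside the slab $I=\{|b|\le4R\}$.

Let $\|\cdot\|_I$ be the norm of $L^2(I,W(\omega,0)\,db\,d\omega)$, and put
$$N(\sigma')^2=\|G_{\sigma'}\|_I^2+\|G_{\sigma_0'}\|_I^2,\qquad k(\sigma')=\|G_{\sigma'}\|_I^2-\|G_{\sigma_0'}\|_I^2.$$
We have
$$\|G_{\sigma_0'}\|_I^2\asymp c'^2R^3+|p'|^2R,\qquad\|\sigma'-\sigma_0'\|_{-m}\lesssim N(\sigma').\tag{3.8}$$
Since $W(\omega,b)=W(\omega,0)(1+O(R))$ on $I$,
$$\|T\sigma'\|^2=\|T\sigma_0'\|^2+k(\sigma')+O(RN(\sigma')^2).\tag{3.9}$$
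A test function in $B(t,R)$ with $\|\varphi\|_m\le1$ satisfies $|\varphi|\lesssim R^{3/2}$ and $|\nabla\varphi|\lesssim R^{1/2}$. Hence (3.8) gives $|\mu|_{t,R}\lesssim N:=N(\sigma)$. It suffices to prove $N\lesssim\varepsilon$.

*Step 2: the external potential.* With $\chi=\chi_{t,32R}$, write
$$V=u+A\sigma=V_1+V_2,\qquad V_1=A(\chi h),\quad V_2=A((1-\chi)\nu).$$
Split $\chi h$ by Lemma 2.5, and recall that $G_{\sigma'-\sigma_0'}$ vanishes outside $I$. This gives
$$|\langle\sigma'-\sigma_0',V_1\rangle|\lesssim|h|_{t,64R}N(\sigma').$$
For $V_2$ we use $1-\chi=\sum_{64R\le\rho\le2}(\chi_{t,\rho}-\chi_{t,\rho/2})$. By the bounds for $\Phi$ and (S2), we have on $B(t,16R)$, for $j\ge3$,
$$|\nabla^j\tilde V_2|\lesssim\sum_{64R\le\rho\le2}\rho^{3-j}\gamma(\rho)\le R^{3/2-j}\varepsilon.$$
Let $Q$ be the homogeneous quadratic term in the Taylor expansion of $\tilde V_2$ at the origin. The remainder after that term, multiplied by $\chi_{t,8R}$, has $H^m$-norm $O(\varepsilon)$. Therefore
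$$\langle\sigma'-\sigma_0',V\rangle=\langle\sigma',Q\rangle+O(\varepsilon N(\sigma')).\tag{3.10}$$
The form $Q$ may be large, and the remaining steps eliminate it.

Put
$$\mathcal J(\sigma')=k(\sigma')-2\langle\sigma',Q\rangle,\qquad\Theta=\varepsilon N+RN^2.$$
Up to a constant, the squared error of $\mu-\sigma+\sigma'$ is $\|T\sigma'\|^2-2\langle\sigma',V\rangle$. By (3.9) and (3.10),
$$\mathcal J(\sigma)\le\mathcal J(\sigma')+C\Theta\quad\text{if }\ \#\sigma'\le\#\sigma,\ \ \sigma_0'=\sigma_0,\ \ N(\sigma')\lesssim N.\tag{3.11}$$

*Step 3: dilation.* For $a\in\{\frac12,2\}$ define
$$\langle\sigma^a,v\rangle=a^{-1}\langle\sigma,v(a\,\cdot)\rangle+(1-a^{-1})\,c\,v(0).$$
This preserves both moments. It does not increase the number of nodes, because the origin is a node of $\sigma$.

The first summand produces the function $G_\sigma(\omega,b/a)$, so it multiplies both $k$ and the pairing with $Q$ by $a$. The second summand annihilates $Q$, and its $N$-norm is $O(|c|R^{3/2})$. Thus $\mathcal J(\sigma^a)=a\mathcal J(\sigma)+O(\varepsilon N)$. Using both values of $a$ in (3.11), we get
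$$|\mathcal J(\sigma)|\lesssim\Theta.\tag{3.12}$$

*Step 4: a wide ramp.* Let $p=\langle\sigma,y\rangle$. We claim that
$$\|G_{\sigma_0}\|_I^2\lesssim\Theta.\tag{3.13}$$
Since $c^2R^3\lesssim\varepsilon N$, this is clear if $|p|\le2R|c|$. Otherwise $\#\sigma\ge2$. Define $R'\in[2R/3,2R]$ by $1/R'=1/R-c/|p|$. Let $\sigma'$ consist of the masses
$$c_1=\frac{|p|R'}{R(R+R')}\ \text{ at }\ \frac{Rp}{|p|},\qquad c_2=-\frac{|p|R}{R'(R+R')}\ \text{ at }\ -\frac{R'p}{|p|}.$$
Its moments are $c$ and $p$, its second moments vanish, and $N(\sigma')\lesssim|p|R^{1/2}\lesssim N$. The computation leading to (2.3) gives
$$\mathcal J(\sigma')=k(\sigma')=\tfrac23c_1c_2(R+R')^3\int_{S^{d-1}}\Big|\omega\cdot\frac p{|p|}\Big|^3W(\omega,0)\,d\omega\le-C^{-1}|p|^2R.$$
Now (3.11) and (3.12) prove (3.13).

*Step 5: conclusion.* By Lemma 2.4, $\langle\sigma-\sigma_0,u\rangle=0$. Since $u=V-A\sigma$, (3.10) yields
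$$\langle\sigma,Q\rangle=(G_\sigma-G_{\sigma_0},G_\sigma)_I+O(\Theta).$$
Consequently $\mathcal J(\sigma)=-\|G_\sigma-G_{\sigma_0}\|_I^2+O(\Theta)$. With (3.12) and (3.13) we arrive at $N^2\lesssim\varepsilon N+RN^2$. For small $R_*$ this gives $N\lesssim\varepsilon$. □

**Proposition 3.5.** *Let $t\in X$, let $R_0\le R_*$ be dyadic, and suppose that $\#_{t,R_0}\mu\le K$. Then, for all dyadic $R\le R_0$,*
$$|\mu|_{t,R}\lesssim\Big(\frac R{R_0}\Big)^{3/2}\lambda+\sum_{R\le\rho\le8R_0}\Big(\frac R\rho\Big)^{3/2}|h|_{t,\rho}.\tag{3.14}$$

*Proof.* Divide both sides by $R^{3/2}$, and call the results $\alpha(R)$ and $\Psi(R)$. The function $\Psi$ is nonincreasing.

Call a dyadic $\rho\le R_0$ *occupied* if $\rho=R_0$ or if $Y_\rho$ contains a node. There are at most $2K+1$ occupied radii. We prove $\alpha(R)\le C_j\Psi(R)$ by induction on the number $j$ of occupied radii larger than $R$. If $j=0$, then $R=R_0$, and (3.2) and (3.4) apply.

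Otherwise let $R_1$ be the smallest occupied radius larger than $R$. By induction, $\alpha(\rho)\le C_{j-1}\Psi(R)$ for $R_1\le\rho\le R_0$. If $R_1<64R$, then $\alpha(R)\le512\,\alpha(R_1)$ and we are done.

If $R_1\ge64R$, no node has distance from $t$ in $[R,3R_1/4]$, so Lemma 3.4 applies. Testing $\mu$ with $\chi_{t,R_1/2}\cos\operatorname{dist}(\cdot,t)$ gives $|c|\lesssim\alpha(R_1)$. By (3.3) and (2.4),
$$\gamma(\rho)\lesssim\begin{cases}\rho^{-3/2}\lambda,&\rho\ge R_0,\\ \rho^{-3/2}|h|_{t,2\rho},&\rho<R_0\text{ not occupied},\\ \rho^{-3/2}|h|_{t,2\rho}+\alpha(2\rho),&\rho<R_0\text{ occupied}.\end{cases}$$
Hence $\alpha(R)\lesssim(1+KC_{j-1})\Psi(R)$. As $j\le2K+1$, the final constant is uniform. □

## 4 Convergence Results

For dyadic $R\le1$, let $Z_R$ be a maximal $R/2$-separated subset of $P$. Sums over $(z,R)$ run over all these radii and all $z\in Z_R$.

**Lemma 4.1.** *Let $L\ge1$ be fixed and $\sigma\in H^{-m}$. Then*
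$$\|\sigma\|_{s-m}^2\lesssim\sum_{z,R}R^{-2s}[\sigma]_{z,R}^2\qquad(0\le s\le m),\tag{4.1}$$
$$\sum_{z\in Z_R}|\sigma|_{z,LR}^2\lesssim R^{2r}\|\sigma\|_{r-m}^2\qquad(0\le r\le m),\tag{4.2}$$
$$\sum_{z,R}R^{-2s}|\sigma|_{z,LR}^2\lesssim\|\sigma\|_{s-m}^2\qquad(0<s<m).\tag{4.3}$$

*Proof.* Split a smooth $v$ into orthogonal blocks $v_R$ of spherical harmonics of frequency $1/R$. Take a partition of unity subordinate to the balls $B(z,R)$ and apply (S3) with $\tau=2m$. This gives
$$|\langle\sigma,v_R\rangle|\lesssim\Big(\sum_z[\sigma]_{z,R}^2\Big)^{1/2}R^{-s}\|v_R\|_{m-s},$$
and (4.1) follows by duality.

For $\varphi_z$ supported in $B(z,LR)$, (S1) and (S2) give $\|\sum\varphi_z\|_{m-r}^2\lesssim R^{2r}\sum\|\varphi_z\|_m^2$. This is the dual form of (4.2).

Finally, apply (4.2) with $r=0$ and $r=m$ to the blocks $\sigma_\rho$. We get
$$\Big(\sum_z|\sigma|_{z,LR}^2\Big)^{1/2}\lesssim\sum_\rho\min\{1,(R/\rho)^m\}\|\sigma_\rho\|_{-m}.$$
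Young's inequality yields (4.3). □

We can now show that training behaves, in all these norms at once, like thresholding at the level $\lambda$.

**Proposition 4.2.** *There are constants $L,c>0$ such that every trained network satisfies, for $0\le s<3/2$,*
$$\|f-g\|_s^2\lesssim\sum_{z,R}R^{-2s}\min\{\lambda,|h|_{z,LR}\}^2.\tag{4.4}$$
*If $\lambda>0$, then $|h|_{z,LR}\ge c\lambda$ for at least $n/K$ pairs $(z,R)$.*

*Proof.* We may assume $\lambda>0$. Put $L_0=2/R_*$ and $L=L_0+1$. For $t\in X$, let $R_t$ be the largest dyadic $R\le R_*$ with $|h|_{t,9R}<c_0\lambda$. Then
$$\#_{t,R_t}\mu\le K,\qquad|h|_{t,8R_t}\lesssim\lambda\lesssim|h|_{t,L_0R_t}.\tag{4.5}$$
The first inequality is Lemma 3.3. The last follows from maximality if $R_t<R_*$, and from $\lambda\le\|f\|$ if $R_t=R_*$. The first inequality also implies:

(∗) In a ball $B(z,\rho/2)$ there are at most $K$ nodes with $R_t\ge\rho$, counted with multiplicity.

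Assign to each node $t$ a pair $(z,R_t)$ with $t\in B(z,R_t/2)$. Since $\#\mu=n$, (∗) and (4.5) prove the last assertion.

For (4.4) we apply (4.1) to $\nu$. Suppose first that $B(z,R)$ contains no node, or contains a node with $R_t\le R$. Then (2.4), (3.3) and (4.5) give $[\nu]_{z,R}\lesssim\min\{\lambda,|h|_{z,LR}\}$.

In the remaining case, $B(z,R)$ contains a node $t$ with $R_t\ge2R$. Put $M_t(\rho)=\min\{\lambda,|h|_{t,L_0\rho}\}$. By Proposition 3.5 and (4.5),
$$[\nu]_{z,R}\lesssim|h|_{t,2R}+|\mu|_{t,2R}\lesssim\sum_{R\le\rho\le R_t}(R/\rho)^{3/2}M_t(\rho).$$
For each $R$, a node belongs to boundedly many of the balls $B(z,R)$. Because $s<3/2$, Young's inequality bounds the contribution of these pairs by
$$C\sum_{t\in X}\ \sum_{\rho\le R_t}\rho^{-2s}M_t(\rho)^2.$$
By (∗), this is bounded by the right-hand side of (4.4). □

**Theorem 4.3 (Stability and Convergence for Exact Data).** *Let $f_n\in\mathcal N_n$ be trained for $f$; for example, let it be a best $L^2$-approximation.*

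1. *If $f\in H^s$ with $0<s<3/2$, then $\|f_n\|_s\le C\|f\|_s$, and $f_n\to f$ in $H^s$.*
2. *If $0\le s<3/2$ and $f\in H^r$ with $s\le r\le m$, then*
$$\|f-f_n\|_s\le Cn^{-(r-s)/d}\|f\|_r.\tag{4.6}$$

*The constants depend only on $d,w,r,s$.*

*Proof.* The bound in 1 follows from (4.4) and (4.3). It also gives (4.6) for $r=s>0$, and the case $r=s=0$ is trivial.

Let $0<r\le m$, $\|f\|_r=1$ and $\lambda>0$. By Proposition 4.2 and (4.2),
$$n\lesssim\sum_{R\le1}\min\{R^{-d},R^{2r}\lambda^{-2}\}\lesssim\lambda^{-2d/(d+2r)}.$$
Thus, in general,
$$\lambda\lesssim n^{-1/2-r/d}\|f\|_r.\tag{4.7}$$
In particular $\lambda\to0$, and dominated convergence in (4.4) completes the proof of 1. For $r>s$ we have
$$\|f-f_n\|_s^2\lesssim\sum_{R\le1}R^{-2s}\min\{R^{-d}\lambda^2,R^{2r}\|f\|_r^2\}.$$
Split the sum at $R=n^{-1/d}$ and use (4.7) to obtain (4.6). □

A jet with $p\ne0$ does not belong to $H^{1/2-m}$. Hence, for $f\in H^{1/2}$, every trained network has only simple nodes and is a genuine network of the form (1.5).

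**Proposition 4.4.** *The order in (4.6) is optimal. Moreover, if $h\ge c>0$ or $h\le-c<0$ on some ball, then*
$$\|f-g\|_s\ge c_f\,n^{-(m-s)/d}\qquad\text{for all }g\in\mathcal N_n,\quad0\le s<3/2.\tag{4.8}$$

*Proof.* In the given ball choose $2n$ disjoint balls of radius $R\asymp n^{-1/d}$, carrying standard bump functions $\varphi_i\ge0$ of height one. At least $n$ of them contain no node. The sum $\varphi$ of the corresponding bumps satisfies $|\langle h-\mu,\varphi\rangle|\gtrsim1$ and $\|\varphi\|_{m-s}\lesssim R^{s-m}$. This proves (4.8).

For the first assertion, take an integer $k\ge m/2$ and $h=\sum_iR^{2k}\Delta^k\varphi_i$. Then $\|f\|_r\lesssim R^{m-r}$. Testing with the summands of $h$ whose balls contain no node gives $\|f-g\|_s\gtrsim R^{m-s}$. □

## 5 Stability

We now let the data be noisy. The target is $f=Th$ with $0\ne h\in L^\infty$, and constants may depend on $f$. Put $H(t,R)=\|h\|_{L^\infty(B(t,R))}$. We assume the following for some $\gamma_0\in(0,1)$.

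**(N)** Every ball $B(t,R)$ with $R\le2$ contains a ball of radius $\gamma_0R$ on which $h$ has constant sign and $|h|\ge\gamma_0H(t,2R)$.

Condition (N) holds if $h$ lies between two positive constants. It also holds if $h$ is smooth and has no zero of infinite order. Indeed, the orders of the zeros are then bounded by some $k$. After rescaling a small ball and normalizing, $h$ is uniformly close to the unit sphere of the polynomials of degree at most $k$, which is compact. Radii bounded away from zero are covered by uniform continuity. Since $T^{-1}$ preserves exponential decay of harmonic expansions, (N) holds for every analytic $f\ne0$ on $P$.

We put
$$q=d+\tfrac32,\qquad\ell=n^{-1/d},\qquad\eta_n=\ell^q=n^{-1-3/(2d)}.$$
Let $\ell(t)$ be the smallest dyadic $R$ with $H(t,R)R^q\ge\eta_n$, and let $\bar\ell=\max_t\ell(t)$. Condition (N) implies the doubling property $H(t,2R)\le H(t,R)/\gamma_0$. Therefore $\bar\ell\to0$ as $n\to\infty$, and
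$$H(t,\ell(t))\,\ell(t)^q\asymp\eta_n,\qquad\ell\lesssim\ell(t),\qquad\ell(y)\le2\big(\ell(t)+\operatorname{dist}(y,t)\big).\tag{5.1}$$
With $e=T^{-1}(f^\delta-f)$, the *local noise level* is
$$\delta_{\rm loc}=\sup_t|e|_{t,\bar\ell}.$$
Under (1.2) we always have $\delta_{\rm loc}\lesssim\delta$.

**Theorem 5.1 (Stability below the Critical Width).** *Assume (N). There are $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, let (1.2) hold, and let $\delta_{\rm loc}\le\kappa\eta_n$. Then every network $f_n^\delta$ trained for $f^\delta$ has $n$ simple nodes, with*
$$\operatorname{dist}(t_i,t_j)\gtrsim n^{-1/d}\quad(i\ne j),\qquad|c_j|\lesssim1/n.\tag{5.2}$$
*Moreover, for $0<s<3/2$,*
$$\|f-f_n^\delta\|_s\lesssim n^{-(m-s)/d}+n^{s/d}\delta.\tag{5.3}$$

*Proof.* We apply Section 3 with $h+e$ in place of $h$, so that $\nu=h+e-\mu$. The constants $\kappa$ and $n_0$ are chosen last. A partition of unity shows that $|e|_{t,R}\le C_L\delta_{\rm loc}$ for $R\le L\bar\ell$. If such a ball contains no node, testing with a bump on the ball provided by (N) gives
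$$[\nu]_{t,R}\ge cH(t,R)R^q-C_L\delta_{\rm loc}.\tag{5.4}$$

*Step 1: the size of $\lambda$.* On some fixed ball, $|h|$ is bounded below. This ball contains a ball $B(t_0,R)$ without nodes, with dyadic $R\asymp\ell\asymp\ell(t_0)$. By (5.4) and (3.3), both $\lambda$ and $U^*(t_0,R)$ are at least $c\eta_n$.

By (5.1), $U^*(t_0,R)\lesssim\sup_y|u(y)|\ell(y)^{-3/2}$. So there is a point $y_0$ with
$$|u(y_0)|\gtrsim\eta_n\,\ell(y_0)^{3/2}.\tag{5.5}$$
Since $\lambda>0$, we have $\#\mu=n$. Hence some ball of radius $C\ell$ carries more than $K$ nodes, counted with multiplicity. Lemma 3.3 and (2.4) give $\lambda\lesssim\eta_n$. Thus $\lambda\asymp\eta_n$.

*Step 2: the nodes are dense.* By (5.4) and (3.3), there is a constant $L_1$ such that every ball $B(z,L_1\ell(z))$ contains a node.

Let $X'$ be any finite set that meets all the balls $B(z,L_2\ell(z))$, where $L_2=2L_1+2$. We claim that for each jet $\xi=(c,p)$ at a point $y$ there is a measure $\xi'$ on $X'$ with
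$$\|\xi-\xi'\|_{-m}\lesssim|c|\,\ell(y)^{3/2}+|p|\,\ell(y)^{1/2}.\tag{5.6}$$
Fix a small dyadic $\vartheta$ and put $R=L_3\ell(y)$. For $z\in B(y,R)$, the doubling property gives $H(z,\vartheta R)(\vartheta R)^q\ge c_\vartheta L_3^q\eta_n$. For large $L_3$ this means $\ell(z)\le\vartheta R$.

Hence $X'$ contains points $x_0,\dots,x_d$ that are close, in normal coordinates at $y$, to the vertices of a regular simplex of radius $R/2$. Choose masses $a_i$ with $\sum a_i=c$ and $\sum a_ix_i=p$. They satisfy $|a_i|\lesssim|c|+|p|/R$. For $\xi'=\sum a_i\delta_{x_i}$ we have
$$\langle\xi'-\xi,v\rangle=\sum_ia_i(v-\pi_yv)(x_i),$$
and (S4) proves (5.6).

*Step 3: the nodes are separated.* Let $t\in X$ and $R_0=\theta_0\ell(t)$, where $\theta_0$ is a small dyadic constant. Then
$$|h+e|_{t,9R_0}\le C(\theta_0^q\eta_n+\delta_{\rm loc})<c_0\lambda.$$
By Lemma 3.3, Proposition 3.5 applies. For $R=\theta\ell(t)$ with dyadic $\theta\le\theta_0$, it gives
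$$|\mu|_{t,R}\lesssim\theta^{3/2}\eta_n+\delta_{\rm loc}.\tag{5.7}$$
Suppose that $\#_{t,R/2}\mu\ge2$. By (5.1), the set $X'=(X\setminus B(t,R/2))\cup\{t\}$ satisfies the hypothesis of Step 2. By Lemma 2.5, write
$$\chi_{t,R/2}\,\mu=c\delta_t+\xi+\psi_1,$$
where $\xi$ is a jet $(0,p)$. Put $\psi=\psi_1+\xi-\xi'$. Then (5.6) and (5.7) give
$$\|\psi\|_{-m}\lesssim\theta^{-1/2}|\mu|_{t,R}\lesssim\theta\eta_n+\theta^{-1/2}\delta_{\rm loc}.$$
The distribution $\mu-\psi=(1-\chi_{t,R/2})\mu+c\delta_t+\xi'$ uses at most $n-1$ neurons, even after an arbitrary measure on $X'$ is added.

We place the free neuron at $y_0$. Let $\psi_+$ be $\delta_{y_0}$ minus its approximation from (5.6). Then $\langle\psi_+,u\rangle=u(y_0)$ and $\|T\psi_+\|\lesssim\ell(y_0)^{3/2}$. Lemma 3.2 and (5.5) give
$$\eta_n\lesssim(\theta+\theta^{-1/2}\kappa)\,\eta_n.$$
This is false if first $\theta$ and then $\kappa$ is chosen small.

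Thus $t$ is simple and is the only node in $B(t,\theta\ell(t)/2)$. By (5.7), its coefficient is $O(\eta_n\ell^{-3/2})=O(1/n)$. This proves (5.2).

*Step 4: the error.* By (3.3) and (4.2) for large radii, and by (5.2) and (2.4) for small ones,
$$\sum_{z\in Z_R}[h-\mu]_{z,R}^2\lesssim\begin{cases}R^{-d}\eta_n^2+\delta^2,&R\ge\ell,\\ R^{2m}+R^3/n,&R<\ell.\end{cases}$$
Inserting this into (4.1) yields (5.3). □

The condition on the noise cannot be relaxed. Put $E_n(f)=\operatorname{dist}(f,\mathcal N_n)$, taken in the norm $\|\cdot\|$.

**Theorem 5.2 (Instability above the Critical Width).** *Let $f=Th$ with $h\in L^\infty$. There are $C$ and $n_0$ with the following property. For every $\delta>0$ there are data $f^{\delta,k}\in H^1$ with $\|f^{\delta,k}-f\|=\delta$ such that, whenever $n\ge n_0$ and $\delta\ge C\eta_n$, any best approximations $g_k\in\mathcal N_n$ to these data satisfy*
$$\|g_k\|_s\to\infty\quad(k\to\infty)\qquad\text{for every }s>0.$$

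*Proof.* We first show that
$$E_{n-3}(f)^2-E_n(f)^2\lesssim\eta_n^2.\tag{5.8}$$
We may assume $h\ne0$. A best approximation $T\mu$ to $f$ then has $\#\mu=n$. Hence $\#_{t,R}\mu>K$ for some node $t$ and some dyadic $R\asymp\ell$. Lemma 3.3 gives $\lambda\lesssim\eta_n$, and then (3.2) and (3.4) give $|\mu|_{t,2R}\lesssim\eta_n$.

Let $\psi$ be the remainder of $\chi_{t,R}\mu$ in Lemma 2.5. Then $\#(\mu-\psi)\le n-3$ and $\langle\psi,u\rangle=0$. Thus $E_{n-3}(f)^2\le E_n(f)^2+\|T\psi\|^2$, which proves (5.8).

In an affine chart let $\sigma_k=\delta_{y_k}-2\delta_0+\delta_{-y_k}$, where $0\ne y_k\to0$. Put
$$f^{\delta,k}=f+\delta\,T\sigma_k/\|T\sigma_k\|.$$
The perturbations are networks with three neurons, so $E_n(f^{\delta,k})\le E_{n-3}(f)$. They are supported in shrinking slabs and therefore tend weakly to zero.

If a subsequence of $(g_k)$ were bounded in $H^s$, it would be precompact in $L^2$. Along it we would have
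$$E_{n-3}(f)^2\ge\|f^{\delta,k}-g_k\|^2=\|f-g_k\|^2+\delta^2+o(1)\ge E_n(f)^2+\delta^2+o(1).$$
For large $C$ this contradicts (5.8). □

Theorems 5.1 and 5.2, together with (4.8), prove (1.4). Since $n^{-(m-s)/d}=\eta_n^{(m-s)/q}$, they also determine the best choice of the width.

**Corollary 5.3 (Optimal Choice of the Width).** *Assume (N) and let $0<s<3/2$. As $\delta\to0$,*
$$\inf_n\ \sup\|f-f_n^\delta\|_s\asymp\delta^{\frac{d+3-2s}{2d+3}},$$
*where the supremum is over all data with (1.2) and all their best approximations. This order is attained for $n=\lfloor c\,\delta^{-2d/(2d+3)}\rfloor$ with small $c>0$.*

**Example 5.4.** The discrepancy principle selects the smallest $n$ with $E_n(f^\delta)\le\tau\delta$, where $\tau>1$. Then $E_n(f)\le(\tau+1)\delta$. Under (N), estimate (4.8) gives $n^{-m/d}\lesssim\delta$, and hence $\eta_n\lesssim\delta/\sqrt n$. For small $\delta$ this is beyond the critical width.

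For fixed $\delta$ only finitely many values of $n$ can be selected, because $E_n(f)\to0$. By Theorem 5.2, the worst-case $H^s$-error of the discrepancy principle is infinite for every small $\delta$.

The harmful perturbations are concentrated near a single hyperplane. Random noise is not, and it permits wider networks.

**Corollary 5.5 (Random Noise).** *Assume (N) and $\operatorname{ess\,inf}|h|>0$, and let $0<s<3/2$. Let $f^\delta-f$ be a centred, rotation invariant Gaussian element of $L^2(P)$ with $\mathbf E\|f^\delta-f\|^2\le\delta^2$. There is $c>0$ such that, if $n$ is large and $\delta\sqrt{\log n}\le c\,n^{-m/d}$, then with probability at least $1-1/n$ every trained network satisfies*
$$\|f-f_n^\delta\|_s\lesssim n^{-(m-s)/d}.$$
*The largest such $n$ gives the rate $\big(\delta\sqrt{\log(1/\delta)}\big)^{1-s/m}$.*

*Proof.* Here $\bar\ell\asymp\ell$. The expectation of $|e|_{z,2\bar\ell}^2$ does not depend on $z$, so it is $O(\delta^2/n)$ by (4.2).

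A Hilbertian seminorm $Y$ of a centred Gaussian element satisfies $\mathbf P(Y^2>4a\,\mathbf EY^2)\le\sqrt2e^{-a}$. Apply this, with $a=C\log n$, to $\|f^\delta-f\|$ and to the $O(n)$ seminorms with $z\in Z_{\bar\ell}$. With the required probability,
$$\|f^\delta-f\|\lesssim\delta\sqrt{\log n},\qquad\delta_{\rm loc}\lesssim\delta\sqrt{(\log n)/n}.$$
Since $\eta_n=n^{-m/d-1/2}$, Theorem 5.1 applies. □

## 6 Extensions

Theorem 4.3 has a counterpart for the usual networks with biases,
$$G(x)=a_0\cdot x+b_0+\sum_{j=1}^nc_j\max\{a_j\cdot x+b_j,0\},\qquad x\in\mathbf R^d.\tag{6.1}$$
Let $w_0$ be a smooth positive weight on $\mathbf R^d$ that is a multiple of $(1+|x|^2)^{-m}$ for large $|x|$. It may be constant on any prescribed bounded set. The substitution $f([x,1])=F(x)/\sqrt{1+|x|^2}$ is an isometry from $L^2(w_0\,dx)$ onto $L^2(P,w\,dx)$, with a smooth positive $w$. If $F\in H^r(\mathbf R^d)$ has compact support, then $f\in H^r$.

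**Theorem 6.1.** *Let $\Omega\subset\mathbf R^d$ be a bounded domain, $0\le s<3/2$ and $s\le r\le m$. Let $G_n$ be a best approximation to $F$ in $L^2(w_0\,dx)$ from the closure of the networks (6.1). Then*
$$\|F-G_n\|_{H^s(\Omega)}\le Cn^{-(r-s)/d}\|f\|_r,$$
*with $C$ independent of $n$ and $F$.*

*Proof.* The case $r=0$ is trivial. Affine functions correspond exactly to the jets at the parameter $t_\infty=[0,1]$. We are therefore in the previous setting with one additional, fixed double node that is not counted.

Lemma 2.4 holds at $t_\infty$ too, since all coefficients there are free. Lemmas 2.2 and 3.1–3.3 keep their proofs, and so do the counting assertion of Proposition 4.2 and (4.7). Proposition 3.5 remains valid for nodes at distance at least $R_*$ from $t_\infty$.

Choose a dyadic $\rho_0$ so small that $t\cdot(x,1)\ne0$ for $t\in B(t_\infty,2\rho_0)$ and $x$ in a ball containing $\overline\Omega$. Decrease $R_*$ so that $R_*\le\rho_0/4$, and put $\chi=\chi_{t_\infty,\rho_0}$. On $\Omega$, the part $T(\chi\nu)$ of the residual corresponds to an affine function. Its coefficients are $O(\lambda)$ by (3.3).

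Furthermore, $[(1-\chi)\nu]_{z,R}\lesssim[\nu]_{z,R}$, and the left-hand side vanishes if $B(z,R)\subset B(t_\infty,\rho_0)$. For the other balls, the proof of Proposition 4.2 invokes Proposition 3.5 only at nodes where it is valid. Thus $\|T((1-\chi)\nu)\|_s^2$ is bounded by the right-hand side of (4.4). We conclude as in Theorem 4.3. □

Several questions remain open. The positivity of the weight enters through the ellipticity in Lemma 2.1, so the proof does not cover a loss that is integrated over a bounded domain only. For higher powers of the ReLU, colliding neurons produce point distributions of higher order, which Lemma 2.4 does not control. It would also be of interest to treat scattered data, as has been done for fixed nodes [16]. Finally, our results say nothing about the cost of finding a trained network, and it is open whether the networks produced by gradient flows (cf. [6]) satisfy (1.3).
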